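# UNBOUNDED OPTIMAL DIRICHLET CONTROLS FOR THE WAVE EQUATION: WORST-CASE TIME REGULARITY UNDER A TERMINAL COST OR BALL CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet boundary control of the wave equation with control cost $\int u^2$. In every dimension $N\ge2$ we construct problems with smooth data, a terminal ball constraint and a Slater point whose optimal control is unbounded. Given $q>2$ and $s>0$, the problem can be chosen so that this control lies neither in $L^q$ nor in $H^s$. We also find the exact worst-case exponent. For a terminal cost $\beta\|y(T)-y_d\|^2$ with $H^1$ target, finite-energy data and no running state cost, the optimal control has $s$ time derivatives in $L^2$ whenever $s<\frac1\pi\arccos\frac{\beta}{1+\beta}$. This holds in every bounded $C^2$ domain and for every horizon, and it fails at the endpoint in the unit disc with $T=1$. For a class of convex state constraints imposed at all times, we obtain an exponent of the optimal order $\beta^{-1/2}$ as $\beta\to\infty$.

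**Key Words.** Optimal control, Wave equation, Dirichlet boundary controls, State constraints, Fractional regularity, Counterexamples.

**AMS Classification.** Primary 49N60, 49K20, Secondary 93C20, 35L20.

## 1 Introduction

This paper concerns the regularity of optimal controls acting in the Dirichlet boundary condition of the wave equation. Let $\Omega\subset\mathbb R^N$ be a bounded domain with $C^2$ boundary $\Gamma$, and let $T>0$. The cost is

$$J(y,u)=\int_\Omega\phi\big(y(T)-y_d\big)\,dx+\int_Q g(x,t,y)\,dxdt+\int_\Sigma u^2\,d\Gamma dt,$$

the state equation is

$$\begin{cases}y_{tt}-\Delta y=f&\text{in }Q:=\Omega\times]0,T[,\\ y=u&\text{on }\Sigma:=\Gamma\times]0,T[,\\ y(0)=y_0,\quad y_t(0)=y_1&\text{in }\Omega,\end{cases}\tag{1.1}$$

and, for closed convex sets $U_{ad}\subset L^2(\Sigma)$ and $\mathcal C\subset C([0,T];L^2(\Omega))$, the problem is

$$\inf\{J(y,u)\mid (y,u)\text{ solves (1.1)},\ u\in U_{ad},\ y\in\mathcal C\}.\tag{P}$$

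Mordukhovich and Raymond [12] proved existence of optimal pairs $(\bar y,\bar u)$ and necessary optimality conditions for convex problems of this kind when $\mathcal C$ has interior points. Their theory works at the level of regularity provided by [8]. The control $\bar u$ and the normal derivative of the adjoint state belong to $L^2(\Sigma)$, while the state and the multiplier take values in $L^2(\Omega)$. We ask how far these spaces can be improved when the data are smooth.

Earlier work suggests a substantial improvement. If the control is switched on and off by a smooth weight in time, exact controls of minimal norm inherit the regularity of the data; see Dehman and Lebeau [4], Ervedoza and Zuazua [5], and, for numerical consequences, [1]. Regularity of optimal pairs in unconstrained problems, under additional hypotheses on the observation, is part of the Riccati theory of Lasiecka and Triggiani [9]. Without a weight, the familiar obstruction is a jump caused by incompatibility at the ends of the time interval [5]. A jump is bounded and belongs to $H^s$ for every $s<1/2$, so one might expect a gain of almost half a derivative.

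We show that this expectation is false for $N\ge2$. Under the assumptions of [12] there is *no uniform gain* of integrability or of Sobolev regularity, even for smooth data. For problems with $g=0$, time-independent control constraints admitting $u=0$, and a terminal cost or terminal ball constraint of total weight $\beta$, the worst-case exponent over all domains and horizons is exactly

$$s_*(\beta):=\frac1\pi\arccos\frac{\beta}{1+\beta}.\tag{1.2}$$

This resembles Meyers' theorem for elliptic equations [11], where some regularity is always gained but the gain can be arbitrarily small. We know of no earlier example of such a loss for (P) with smooth data, and of no earlier determination of the exponent.

The examples rest on focusing. A wave sent from the unit circle at $t=0$ reaches the center at $t=1$, and the adjoint equation sends it back. On a suitable angular mode the optimality system becomes an integral equation with the Carleman kernel $1/(t+t')$, whose solutions have a power singularity at $t=0$. The reduction to Bessel frequencies goes back to Graham and Russell [6]. The same kernel was found by Côte, Kenig and Schlag [3] to cause the failure of exterior energy estimates in even dimensions.

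For the positive results we compare a control with its delays, in the spirit of the variational difference quotients of Savaré [13]. Averaging over the delays gives a one-sided fractional derivative. The phase of its symbol, combined with the short-time constant in the trace inequality, yields (1.2).

Section 2 states the results. Section 3 collects estimates for adjoint traces. Section 4 constructs the examples, and Section 5 proves the regularity theorems.

## 2 Standing Assumptions and Main Results

We begin with some **Notation**. The scalar products of $L^2(\Omega)$, $L^2(\Gamma)$ and $L^2(\mathbb R;L^2(\Gamma))$ are $\langle\cdot,\cdot\rangle$, $(\cdot,\cdot)_\Gamma$ and $(\cdot,\cdot)$. The norm of $L^2(\Gamma)$ is $|\cdot|$, and the other two norms are written $\|\cdot\|$. Controls are extended by zero outside $]0,T[$, and $\tau_hv(t):=v(t-h)$.

Let $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and put $\|\psi\|_s:=\|A^{s/2}\psi\|$. For $0<s<1/2$ we use two standard facts: $D(A^{s/2})=H^s(\Omega)$, and extension by zero is bounded from $H^s(0,T;L^2(\Gamma))$ to $H^s(\mathbb R;L^2(\Gamma))$.

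Write the solution of (1.1) as $y=y^0+y^u$, where $y^0$ corresponds to $u=0$. By [8], the map $u\mapsto y^u$ is bounded from $L^2(\Sigma)$ to $C([0,T];L^2(\Omega))$. Put $Su:=y^u(T)$ and, for $\psi\in L^2(\Omega)$ and $t\in\mathbb R$,

$$p_\psi(t):=A^{-1/2}\sin\big((T-t)A^{1/2}\big)\psi,\qquad W\psi:=\frac{\partial p_\psi}{\partial\nu}.$$

The function $W\psi$ is odd about $t=T$, and Green's formula reads

$$\langle Su,\psi\rangle=-(u,W\psi).\tag{2.1}$$

For the examples, let $B$ be the unit disc and write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{N-2}$. We require that

$$\Omega=B\ \text{ if }N=2,\qquad \Omega\cap\{|x''|<L\}=B\times\{|x''|<L\}\ \text{ for some }L>0\text{ if }N\ge3.\tag{2.2}$$

There are convex $C^\infty$ domains with this property in every dimension $N\ge2$.

**Theorem 2.1 (unbounded optimal controls).** *Let $\Omega$ satisfy (2.2), let $T$ be an odd positive integer, let $\beta>0$, and put*

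$$s=\frac1\pi\arccos\frac{\beta}{1+T\beta}.$$

*There are $\Theta\in L^\infty(\Gamma)$ and a nonzero continuous linear functional $c$ on $H^1_0(\Omega)$ with the following property. For every $z\in H^1_0(\Omega)$, the minimizer $\bar u$ of*

$$\|u\|^2+\beta\|z+Su\|^2,\qquad u\in L^2(\Sigma),\tag{2.3}$$

*satisfies*

$$(\bar u(t),\Theta)_\Gamma-c(z)\,t^{s-1/2}\in L^q(0,1)\quad\text{for all }q<\infty.\tag{2.4}$$

*Hence for $z$ in a dense open subset of $H^1_0(\Omega)$, and in particular for some $z\in C_c^\infty(\Omega)$,*

$$\bar u\notin L^{2/(1-2s)}(\Sigma)\qquad\text{and}\qquad\bar u\notin H^s(0,T;L^2(\Gamma)).$$

For $T=1$ the exponent is $s_*(\beta)$. A dilation of $(x,t)$ multiplies both terms in (2.3) by the same factor, so this exponent occurs for every horizon in a suitable domain.

**Corollary 2.2 (no uniform gain under state constraints).** *Let $\Omega$ satisfy (2.2), and let $T=1$, $s>0$ and $q>2$. There are $\rho>0$ and $f\in C^\infty(\overline Q)$, vanishing near $\Sigma$ and near $t=0$, such that the problem*

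$$\inf\Big\{\int_\Sigma u^2\ \Big|\ (y,u)\text{ solves (1.1) with }y_0=y_1=0,\ \|y(1)\|\le\rho\Big\}$$

*has a strictly feasible control and a unique solution with the following properties.*

(i) *The optimal control and the normal derivative of the adjoint state belong neither to $L^q(\Sigma)$ nor to $H^s(0,1;L^2(\Gamma))$.*

(ii) *One has $\bar y(1)\notin H^s(\Omega)$, and the multiplier is a positive multiple of $\bar y(1)\delta_{t=1}$.*

This problem satisfies assumptions (A1)–(A7) and the qualification condition of [12].

The positive results use the following **Standing Assumptions**.

**(H1)** $f\in L^1(0,T;L^2(\Omega))$, $y_0\in H^1_0(\Omega)$, $y_1\in L^2(\Omega)$ and $y_d\in H^1(\Omega)$.

**(H2)** $U_{ad}=\{u\in L^2(\Sigma)\mid u(t)\in\mathcal U\text{ a.e.}\}$, where $\mathcal U\subset L^2(\Gamma)$ is closed, convex and contains $0$.

**(H3)** $\phi\in C^1(\mathbb R)$ is convex, $\phi(0)=\phi'(0)=0$, and $\phi'$ is Lipschitz with constant $2\beta\ge0$. The model case is $\phi(y)=\beta y^2$.

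**(H4)** $g\ge0$ is measurable, convex in $y$ and $C^1$ in $(t,y)$, with $g+|g'_t|\le C(1+y^2)$ and $|g'_y|\le C(1+|y|)$.

**(H5)** $\mathcal C=\{y\mid y(t)\in K(t)\text{ for all }t\in[0,T]\}$, where the sets $K(t)\subset L^2(\Omega)$ are closed and convex, and one of the following holds.

(a) $K(t)$ is independent of $t$ and contains $0$, and $f$, $y_0$, $y_1$ vanish.

(b) $K(\cdot)$ is Lipschitz in the Hausdorff distance, and there are $u_0\in U_{ad}$ and $r>0$ such that every $K(t)$ contains the closed ball of radius $r$ about $y^0(t)+y^{u_0}(t)$.

Case (a) allows sets with empty interior, such as those given by $|y(x,t)|\le1$.

We also consider the *terminal ball constraint* $\mathcal C=\{y\mid\|y(T)-y_d\|\le\rho\}$, assuming that some $u\in U_{ad}$ satisfies it strictly. By the Kuhn–Tucker theorem there is then a *multiplier* $m\ge0$ such that $\bar u$ minimizes $J+m\|y(T)-y_d\|^2$ over $U_{ad}$. The corresponding measure in [12] is $\mu=2m(\bar y(T)-y_d)\delta_{t=T}$.

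**Theorem 2.3 (sharp regularity).** *Let $\Omega$ be any bounded $C^2$ domain and $T>0$. Assume (H1)–(H3) and $g=0$. Suppose that there is either no state constraint, in which case put $m=0$, or a terminal ball constraint with multiplier $m$. Then*

$$\bar u\in H^s(0,T;L^2(\Gamma))\qquad\text{and}\qquad\bar y(T)\in H^s(\Omega)\tag{2.5}$$

*for all $0<s<s_*(\beta+m)$.*

By Theorem 2.1 and the proof of Corollary 2.2, the endpoint fails in every dimension $N\ge2$, both for terminal costs and for terminal constraints.

**Theorem 2.4 (state constraints at all times).** *Assume (H1)–(H5), and let $c_\Omega$ be the constant of Lemma 3.1. Then (2.5) holds for every $s\in]0,1/2[$ such that*

$$\beta\,(1+c_\Omega T)\tan^2\pi s<1.$$

Since $s_*(\beta)\sim\pi^{-1}(2/\beta)^{1/2}$ as $\beta\to\infty$, the order $\beta^{-1/2}$ in Theorem 2.4 cannot be improved. We do not claim that its constant is optimal.

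Theorem 2.1 and Corollary 2.2 are proved in Section 4, and Theorems 2.3 and 2.4 in Section 5.

## 3 Adjoint Traces and Fractional Derivatives

We need the hidden regularity inequality of [8] with an explicit constant for short intervals.

**Lemma 3.1 (trace inequality).** *There is $c_\Omega\ge0$ such that every solution of $p_{tt}+Ap=0$ with finite energy $E=\|p_t\|^2+\|\nabla p\|^2$ satisfies, on every bounded interval $I$,*

$$\int_I\Big|\frac{\partial p}{\partial\nu}\Big|^2dt\le(2+c_\Omega|I|)\,E.$$

**Proof.** Choose $X\in C^1(\overline\Omega;\mathbb R^N)$ with $X=\nu$ on $\Gamma$ and Euclidean norm at most $1$. For regular solutions, multiplication by $2X\cdot\nabla p$ gives

$$\int_I\Big|\frac{\partial p}{\partial\nu}\Big|^2dt=\Big[2\langle p_t,X\cdot\nabla p\rangle\Big]_{\partial I}+\int_I\!\int_\Omega\Big(\operatorname{div}X\,(p_t^2-\nabla p\cdot\nabla p)+2\,DX\nabla p\cdot\nabla p\Big).$$

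Each of the two endpoint terms is at most $E$ in absolute value, and the last integral is at most $c_\Omega|I|E$. The general case follows by density. △

Fix $s\in]0,1/2[$ and put $\theta=\pi s$. Let $k(h)=b_s|h|^{-1-2s}$, with $b_s>0$ chosen so that $\int_{\mathbb R}k(h)(1-\cos h\xi)\,dh=|\xi|^{2s}$. For functions with values in $L^2(\Gamma)$ define

$$\Lambda v=\int_{\mathbb R}k(h)(v-\tau_hv)\,dh,\qquad\mathcal E(v,w)=\int_0^\infty k(h)\,(v-\tau_hv,w-\tau_hw)\,dh,$$

$$\mathcal D(v,w)=2\cos\theta\int_0^\infty k(h)\,(v-\tau_hv,w)\,dh,\qquad[v]^2=\mathcal E(v,v).$$

Since $2s<1$, the first integral converges for bounded Lipschitz $v$. By Plancherel's theorem, the other two converge absolutely for $v,w\in H^s(\mathbb R;L^2(\Gamma))$. The Fourier symbol of $\Lambda$ and of $\mathcal E$ is $|\xi|^{2s}$. The symbol of $\mathcal D$ is $(i\xi)^{2s}=|\xi|^{2s}e^{i\theta\operatorname{sgn}\xi}$.

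**Lemma 3.2 (comparison of the two forms).** *For $v,w\in H^s(\mathbb R;L^2(\Gamma))$ and $a\in\mathbb R$,*

$$\mathcal D(v,v)=\cos\theta\,[v]^2,\qquad|\mathcal E(v,w)-a\mathcal D(v,w)|\le|1-ae^{i\theta}|\,[v][w].\tag{3.1}$$

*If $v$ is supported in $[t_0,\infty[$ and $w$ in $]-\infty,t_0]$, then*

$$|\mathcal E(v,w)|\le\sin\theta\,[v][w].\tag{3.2}$$

**Proof.** The formulas for the symbols give (3.1). Under the support condition $\mathcal D(v,w)=0$, so (3.2) follows from (3.1) with $a=\cos\theta$. △

**Lemma 3.3 (localization).** *Let $\psi\in\bigcap_jD(A^j)$ and $w=W\psi$. Then $w$ is bounded and Lipschitz on $\mathbb R$, and $\Lambda w=WA^s\psi$. If $\zeta\in C_c^\infty(I)$ and $0\le\zeta\le1$, then*

$$\|\Lambda(\zeta w)-\zeta\Lambda w\|\le C\|\psi\|,\tag{3.3}$$

$$[\zeta w]^2\le(2+c_\Omega|I|)\|\psi\|_s^2+C\|\psi\|^2,\tag{3.4}$$

*with $C$ independent of $\psi$. Consequently the operators*

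$$W:H^s(\Omega)\to H^s(0,T;L^2(\Gamma)),\qquad S:H^s(0,T;L^2(\Gamma))\to H^s(\Omega)\tag{3.5}$$

*are bounded.*

**Proof.** Both $p_\psi$ and $\partial_tp_\psi$ are bounded in $D(A)$, and $\Lambda$ multiplies $\sin\omega(T-t)$ by $\omega^{2s}$. This proves the first assertions. Next write

$$\zeta w-\tau_h(\zeta w)=\zeta(w-\tau_hw)+(\zeta-\tau_h\zeta)\tau_hw.$$

By Lemma 3.1, the first term on the right has norm at most $C\|\psi\|$, and the second at most $C\min(|h|,1)\|\psi\|$. Since $k(h)\min(|h|,1)$ is integrable, (3.3) follows.

The wave $p_\psi-\tau_hp_\psi$ has energy $2\langle(1-\cos(hA^{1/2}))\psi,\psi\rangle$. Thus Lemma 3.1 gives

$$\|\zeta w-\tau_h(\zeta w)\|^2\le2(2+c_\Omega|I|)\big\langle(1-\cos(hA^{1/2}))\psi,\psi\big\rangle+C\min(|h|,1)\|\psi\|^2.$$

Integration against $k$ over $h>0$ yields (3.4), and hence the bound for $W$.

Finally, take $\zeta=1$ on $[0,T]$. By (2.1), (3.3) and (3.4),

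$$|\langle Su,A^s\psi\rangle|=|(u,\Lambda w)|\le[u][\zeta w]+C\|u\|\|\psi\|\le C\|u\|_{H^s}\|\psi\|_s.$$

The bound for $S$ follows by duality. △

## 4 Construction of Unbounded Optimal Controls

In this section $T$ is odd. Choose $\sigma\in\{1,-1\}$ with $\sigma T\equiv1\pmod4$, and put

$$\lambda_j=\pi\Big(j+\frac\sigma4\Big),\qquad d_j(t)=\sqrt2\sin\lambda_j(T-t),\qquad j\ge1.$$

Then

$$T\lambda_j\equiv\pi/4\pmod\pi.\tag{4.1}$$

The functions $e^{i\lambda_jt}$ are orthogonal on intervals of length $2$. Hence $(d_j)$ is a Bessel sequence in $L^2(0,T)$, that is, $\sum_j(\int_0^TVd_j)^2\le C\|V\|^2_{L^2(0,T)}$.

We use the Carleman operator

$$\mathcal HV(t)=\frac1\pi\int_0^\infty\frac{V(t')}{t+t'}\,dt',$$

which is bounded on $L^2(0,\infty)$ by Hilbert's inequality. It is applied to functions on $]0,1[$ after extension by zero.

**Lemma 4.1 (the model sine system).** *The following statements hold.*

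(i) $\int_1^Td_jd_l\,dt=(T-1)\delta_{jl}$.

(ii) *There is an integral operator $\mathcal B$ with bounded kernel such that, for $V\in L^2(0,1)$,*

$$\sum_j\Big(\int_0^1Vd_j\Big)d_j=V-\mathcal HV+\mathcal BV\quad\text{on }]0,1[.$$

(iii) *For $R\in L^\infty(0,T)$ and $q<\infty$, one has $\|\sum_j(\int_0^TRd_j)d_j\|_{L^q(0,1)}\le C_q\|R\|_\infty$.*

**Proof.** The integral in (i) equals

$$\int_0^{T-1}\Big(\cos\pi(j-l)t-\cos\pi\big(j+l+\tfrac\sigma2\big)t\Big)dt,$$

and $T-1$ is even. This proves (i).

By (4.1), $d_j(t)d_j(t')=\cos\lambda_j(t-t')-\sin\lambda_j(t+t')$. Put $a=\pi(2+\sigma)/4$. Summing the geometric series in the sense of distributions on $]-2,2[$ gives

$$\sum_{j\ge1}e^{i\lambda_jx}=\delta(x)+\mathrm{p.v.}\,\frac{ie^{iax}}{2\sin(\pi x/2)}.$$

On test functions, the operator in (ii) therefore has the kernel

$$\delta(t-t')-\frac{\sin a(t-t')}{2\sin(\pi(t-t')/2)}-\frac{\cos a(t+t')}{2\sin(\pi(t+t')/2)}.$$

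The first fraction is bounded on $]0,1[^2$. Since $\cos2a=0$, the second differs from $1/(\pi(t+t'))$ by a bounded function. Now (ii) follows by density.

For (iii), expand the sines into exponentials. This gives four series of the form $e^{\pm i\pi\sigma t/4}\sum_{j\ge1}r_je^{\pm i\pi jt}$. In each, the $r_j$ are Fourier coefficients of a $2$-periodic function bounded by $C\|R\|_\infty$. By M. Riesz's theorem, projection onto positive frequencies is bounded on $L^q$ for $1<q<\infty$. △

**Lemma 4.2 (the Carleman equation).** *Let $0<s<1/2$ and $0<1/q<1/2-s$. Suppose that $V\in L^2(0,\infty)$ and that $Z:=V-\cos(\pi s)\mathcal HV$ belongs to $L^q(0,\infty)$. Then*

$$V(t)-\frac{\cot\pi s}{\pi}\,t^{s-1/2}\int_0^\infty t'^{\,-s-1/2}Z(t')\,dt'\ \in L^q(0,\infty).\tag{4.2}$$

*The integral is bounded in absolute value by $C(\|Z\|_{L^2}+\|Z\|_{L^q})$.*

**Proof.** The last assertion is Hölder's inequality, with exponent $q$ on $]0,1[$ and exponent $2$ on $]1,\infty[$.

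Under the unitary map $V\mapsto e^{x/2}V(e^x)$, the operator $\mathcal H$ becomes convolution with $(2\pi\cosh(x/2))^{-1}$, whose Fourier transform is $1/\cosh\pi\xi$. The inverse of $I-\cos(\pi s)\mathcal H$ thus has the symbol

$$1+\frac{\cos\pi s}{\cosh\pi\xi-\cos\pi s}.$$

The classical formula

$$\int_{\mathbb R}\frac{\sinh(1-s)x}{\sinh x}\,e^{-ix\xi}dx=\frac{\pi\sin\pi s}{\cosh\pi\xi-\cos\pi s}$$

now gives, with $x=\log(t'/t)$,

$$V(t)=Z(t)+\frac{\cot\pi s}\pi\int_0^\infty\frac{\sinh(1-s)x}{\sinh x}\,\frac{Z(t')}{\sqrt{tt'}}\,dt'.$$

The function in (4.2) is therefore $Z(t)+\frac{\cot\pi s}{\pi}\int_0^\infty M(t,t')Z(t')\,dt'$, where

$$M(t,t')=\frac1{\sqrt{tt'}}\Big(\frac{\sinh(1-s)x}{\sinh x}-e^{-sx}\Big).$$

This kernel is homogeneous of degree $-1$. Moreover, $|M(1,t')|\le Ct'^{\,-s-1/2}$ for $t'\le1$ and $|M(1,t')|\le Ct'^{\,s-5/2}$ for $t'\ge1$. By Minkowski's inequality, its operator norm on $L^q$ is at most $\int_0^\infty|M(1,t')|\,t'^{\,-1/q}dt'<\infty$; cf. [7, Theorem 319]. △

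**Proof of Theorem 2.1.** By (2.1), the minimizer of (2.3) satisfies

$$\bar u=W\psi\ \text{ on }]0,T[,\qquad\beta^{-1}\psi=z+S\bar u.\tag{4.3}$$

Both $\bar u$ and $\psi$ depend linearly on $z$, and comparison with $u=0$ gives $\|\bar u\|+\|\psi\|\le C\|z\|$.

*Step 1: reduction to one angular mode.* Put $n=(1+\sigma)/2$, and let $\omega_j$ be the positive zeros of the Bessel function $J_n$. McMahon's expansion [14, §15.53] gives

$$\omega_j=\lambda_j+\kappa j^{-1}+O(j^{-2})\tag{4.4}$$

for a constant $\kappa$. In polar coordinates $(r,\vartheta)$ on $B$, let $\Theta_0$ be $\cos n\vartheta$ normalized in $L^2(\partial B)$. The functions

$$e_j=\sqrt2\,\frac{J_n(\omega_jr)}{J_n'(\omega_j)}\,\Theta_0$$

are orthonormal Dirichlet eigenfunctions of $B$, with eigenvalues $\omega_j^2$ and normal derivatives $\sqrt2\,\omega_j\Theta_0$.

Fix $\chi\in C_c^\infty(\{|x''|<L\})$ with $L^2$ norm $1$, and set

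$$E_j=e_j\chi,\qquad E_j'=e_j\Delta\chi,\qquad\Theta=\Theta_0\chi.$$

If $N=2$, take $\chi=1$ and $E'_j=0$. The $E_j\in D(A)$ are orthonormal, the $E_j'$ are orthogonal with equal norms, and $AE_j=\omega_j^2E_j-E_j'$.

For $v\in H^1_0(\Omega)$, the functions $\int v\chi\,dx''$ and $\int v\Delta\chi\,dx''$ belong to $H^1_0(B)$. Since $\sum\omega_j^{-2}<\infty$, it follows that

$$\sum_j\big(|\langle v,E_j\rangle|+|\langle v,E'_j\rangle|\big)\le C\|v\|_{H^1_0(\Omega)}.\tag{4.5}$$

Put $U(t)=(\bar u(t),\Theta)_\Gamma$, $\psi_j=\langle\psi,E_j\rangle$, $z_j=\langle z,E_j\rangle$ and $\tilde d_j(t)=\sqrt2\sin\omega_j(T-t)$. The function $a_j=\langle y^{\bar u},E_j\rangle$ has zero initial data and solves

$$a_j''+\omega_j^2a_j=-\sqrt2\,\omega_jU+\langle y^{\bar u},E_j'\rangle.$$

Duhamel's formula and (4.3) give

$$\beta^{-1}\psi_j=z_j-\int_0^TU\tilde d_j\,dt+\rho_j,\qquad\sum_j|\rho_j|\le C\|z\|.\tag{4.6}$$

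Indeed, $|\rho_j|\le\omega_j^{-1}\int_0^T|\langle y^{\bar u},E_j'\rangle|\,dt$, and the Cauchy–Schwarz and Bessel inequalities apply.

Similarly, $b_j=\langle p_\psi,E_j\rangle$ solves

$$b_j''+\omega_j^2b_j=\langle p_\psi,E_j'\rangle,\qquad b_j(T)=0,\quad b_j'(T)=-\psi_j.$$

If $\psi\in H_0^1(\Omega)$, the eigenfunction expansion of $\int p_\psi(t)\chi\,dx''$ converges in $H^2(B)$. Hence

$$(W\psi(t),\Theta)_\Gamma=\sqrt2\sum_j\omega_jb_j(t)=\sum_j\psi_j\tilde d_j(t)+\sqrt2\sum_j\int_t^T\sin\omega_j(t'-t)\,\langle p_\psi(t'),E_j'\rangle\,dt'.$$

By (4.5), the last sum is uniformly bounded by $C\|\psi\|$. By (4.4), $(\tilde d_j)$ is a Bessel sequence. The identity therefore extends to $\psi\in L^2(\Omega)$, and (4.3) yields

$$U=\sum_j\psi_j\tilde d_j+R\ \text{ on }]0,T[,\qquad\|R\|_\infty\le C\|z\|.\tag{4.7}$$

*Step 2: the integral equation.* By (4.4), uniformly on $[0,T]$,

$$\tilde d_j-d_j=j^{-1}\sqrt2\,\kappa\,(T-t)\cos\lambda_j(T-t)+O(j^{-2}).$$

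The functions $(T-t)\cos\lambda_j(T-t)$ are uniformly bounded and form a Bessel sequence. Consequently,

$$\Big\|\sum_j\psi_j(\tilde d_j-d_j)\Big\|_\infty+\sum_j\Big|\int_0^TU(\tilde d_j-d_j)\,dt\Big|\le C\|z\|.$$

After changing $\rho_j$ and $R$, we may thus replace $\tilde d_j$ by $d_j$ in (4.6) and (4.7).

Let $V$ equal $\sum_j\psi_jd_j$ on $]0,1[$ and zero on $]1,\infty[$. Substituting (4.7) into (4.6) and using Lemma 4.1(i), we obtain

$$(\beta^{-1}+T-1)\psi_j+\int_0^1Vd_j\,dt=z_j-\int_0^TRd_j\,dt+\rho_j.$$

Multiply by $d_j$, sum over $j$, and apply Lemma 4.1(ii) and (iii). Since $\cos\pi s=(T+\beta^{-1})^{-1}$, the result is

$$Z:=V-\cos(\pi s)\mathcal HV=\cos(\pi s)\,\mathbf 1_{]0,1[}\sum_jz_jd_j+R_1\quad\text{on }]0,\infty[.\tag{4.8}$$

Here $R_1$ depends linearly on $z$, and

$$\|R_1\|_{L^q(0,\infty)}\le C_q\|z\|\qquad(2\le q<\infty).$$

On $]1,\infty[$ this bound follows from $|\mathcal HV(t)|\le\|V\|_{L^2}/t$.

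By (4.5), $\sum_j|z_j|\le C\|z\|_{H_0^1(\Omega)}$. So Lemma 4.2 applies for all large $q$. Since $U-V$ is bounded on $]0,1[$, it gives (2.4) with

$$c(z)=\frac{\cot\pi s}{\pi}\int_0^\infty t^{-s-1/2}Z(t)\,dt,$$

and $c$ is continuous on $H^1_0(\Omega)$.

*Step 3: the coefficient does not vanish identically.* By (4.8),

$$c(z)=\frac{\cot\pi s\,\cos\pi s}\pi\sum_j\gamma_jz_j+\ell(z),\qquad\gamma_j=\int_0^1t^{-s-1/2}d_j(t)\,dt,$$

where $\ell$ is linear and $|\ell(z)|\le C\|z\|$. As the $E_j$ are orthonormal, the sequence $(\ell(E_j))$ is square summable.

On the other hand, as $\lambda\to\infty$,

$$\int_0^1t^{-s-1/2}e^{-i\lambda t}dt=C_s\,\lambda^{s-1/2}e^{-i\pi/4+i\pi s/2}+O(\lambda^{-1}),\qquad C_s=\int_0^\infty t^{-s-1/2}e^{-t}dt.$$

Together with (4.1), this gives

$$|\gamma_j|=\sqrt2\,C_s\sin(\pi s/2)\,\lambda_j^{s-1/2}+O(j^{-1}),$$

which is not square summable. Hence $c(E_j)\ne0$ for infinitely many $j$.

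The set $\{c\neq0\}$ is therefore open and dense in $H^1_0(\Omega)$, and it meets $C_c^\infty(\Omega)$. For $z$ in this set, (2.4) shows that $U\notin L^{2/(1-2s)}(0,1)$. The remaining claims follow because $\Theta$ is bounded and $H^s(0,1)\subset L^{2/(1-2s)}(0,1)$. △

**Proof of Corollary 2.2.** Choose $\beta$ so large that $s_*(\beta)\le s$ and $2/(1-2s_*(\beta))\le q$. Take $z\in C_c^\infty(\Omega)$ with $c(z)\ne0$, and a smooth function $\zeta(t)$ that vanishes near $0$ and satisfies $\zeta(1)=1$. Put $f=\zeta''z-\zeta\Delta z$, so that $y^0=\zeta z$.

Let $\bar u$ minimize (2.3), and put $\rho=\|z+S\bar u\|$. Since $\bar u\neq0$, (4.3) gives $\rho>0$. Every $u\ne\bar u$ with $\|z+Su\|\le\rho$ satisfies

$$\|u\|^2>\|\bar u\|^2+\beta\rho^2-\beta\|z+Su\|^2\ge\|\bar u\|^2.$$

Thus $\bar u$ is the unique solution of the constrained problem. By (2.1) and (4.3),

$$\langle\bar y(1),S\bar u\rangle=-\beta^{-1}\|\bar u\|^2<0,\tag{4.9}$$

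so $(1+\varepsilon)\bar u$ is strictly feasible for small $\varepsilon>0$.

Any multiplier $m$ satisfies $\bar u=mW\bar y(1)$, whence $m=\beta$. The adjoint state is $p_{2\beta\bar y(1)}$, and its normal derivative on $\Sigma$ is $2\bar u$. This proves (i). If $\bar y(1)$ belonged to $H^{s_*(\beta)}(\Omega)$, then (3.5) would contradict Theorem 2.1. This proves (ii). △

**Remark 4.3 (exact controls).** The singularity persists beyond the controllability time. For $\Omega=B$ and $T>2$, the operator $S$ maps onto $L^2(\Omega)$; see [10]. The solution of $z+Su=0$ of minimal norm then satisfies (4.3) with $\beta^{-1}=0$ and $\|\psi\|\le C\|z\|$. For odd $T\ge3$, the same proof gives the conclusions of Theorem 2.1 with $\cos\pi s=1/T$.

**Remark 4.4 (continuous radii).** The control in Corollary 2.2 remains optimal under the stronger constraint $\|y(t)\|\le\|\bar y(t)\|+1-t$ for all $t\in[0,1]$. By (4.9) and continuity in $t$, the control $(1+\varepsilon)\bar u$ is still strictly feasible for small $\varepsilon>0$. Hence Theorem 2.4 fails, even for $\beta=0$, if "Lipschitz" is replaced by "continuous" in (H5)(b).

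## 5 Proof of the Regularity Theorems

In Theorem 2.3 we replace $\phi(y)$ by $\phi(y)+my^2$. This removes the state constraint and replaces $\beta$ by $\beta+m$, so we may assume that $m=0$ and that there is no state constraint.

In both theorems, the set $\mathcal F$ of feasible controls is nonempty, closed and convex. The cost is continuous and strongly convex in $u$, so $\bar u$ exists and is unique. Put

$$z=y^0(T)-y_d\in H^1(\Omega),\qquad G(u)=\int_Qg(x,t,y^0+y^u)\,dxdt,\qquad F=\tfrac12\phi'.$$

For $\varepsilon>0$, let $u=u_\varepsilon$ minimize over $\mathcal F$ the regularized cost

$$J_\varepsilon(u)=\|u\|^2+G(u)+\int_\Omega\phi\big(e^{-\varepsilon A}(z+Su)\big)dx,$$

and set

$$Y=e^{-\varepsilon A}(z+Su),\qquad\psi=e^{-\varepsilon A}F(Y),\qquad w=W\psi.$$

Lemma 3.3 applies to $\psi$. We fix $s\in]0,1/2[$ and $\theta=\pi s$. Constants denoted by $C$ are independent of $\varepsilon$.

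**Lemma 5.1 (regularized problems).** *One has $\|u\|+\|\psi\|\le C$, and $u_\varepsilon\to\bar u$ weakly in $L^2(\Sigma)$ as $\varepsilon\to0$. Moreover,*

$$2(u-w,u'-u)+G(u')-G(u)\ge0\quad\text{for all }u'\in\mathcal F,\tag{5.1}$$

$$\|\psi\|_s^2\le C\|\psi\|_s-\beta\,(u,\Lambda w).\tag{5.2}$$

**Proof.** The bounds follow from $J_\varepsilon(u_\varepsilon)\le J_\varepsilon(\bar u)\le C$. If $u_\varepsilon\to v$ weakly along a sequence $\varepsilon\to0$, then $v\in\mathcal F$ and $Y\to z+Sv$ weakly. By weak lower semicontinuity, the cost of $v$ is at most $\lim J_\varepsilon(\bar u)$, which is the cost of $\bar u$. Hence $v=\bar u$.

By (2.1), the gradient of the last term of $J_\varepsilon$ is $-2w|_\Sigma$. Together with the convexity of $G$, this gives (5.1).

For (5.2) we use the standard Markov property of the Dirichlet heat semigroup. The functions $F$ and $F_1(y)=\beta y-F(y)$ are nondecreasing and vanish at $0$. The heat kernel $P_t(x,x_1)$ is symmetric and nonnegative, with $\int_\Omega P_t(x,x_1)\,dx_1\le1$. Writing $a=F_1(Y)$ and $b=F(Y)$, we get

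$$\langle(I-e^{-tA})a,b\rangle=\frac12\iint P_t(x,x_1)\big(a(x)-a(x_1)\big)\big(b(x)-b(x_1)\big)+\int_\Omega(1-e^{-tA}1)\,ab\ \ge0.$$

Integration against $t^{-1-s}dt$ gives $\langle A^sa,b\rangle\ge0$. Therefore

$$\|\psi\|_s^2\le\|F(Y)\|_s^2\le\beta\langle A^sY,F(Y)\rangle=\beta\langle z+Su,A^s\psi\rangle.$$

Finally, $|\langle z,A^s\psi\rangle|\le\|z\|_s\|\psi\|_s$ and $\langle Su,A^s\psi\rangle=-(u,\Lambda w)$. △

It remains to bound $u_\varepsilon$ in $H^s(0,T;L^2(\Gamma))$ uniformly in $\varepsilon$. The assertion on $\bar u$ then follows by weak convergence, and the assertion on $\bar y(T)$ follows from (3.5).

**Proof of Theorem 2.3.** Here (5.1) says that $u(t)=\Pi w(t)$ on $]0,T[$, where $\Pi$ is the projection of $L^2(\Gamma)$ onto $\mathcal U$. In particular, $u$ is Lipschitz on $]0,T[$, so $[u]<\infty$.

Let $0<\delta<T$, and choose $\zeta\in C_c^\infty(]-\delta,\delta[)$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$. We split $(u,\Lambda w)$ using the weights $1-\zeta^2$ and $\zeta^2$.

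*Step 1: away from the initial time.* Put $\eta=1-\zeta^2$ on $[0,T]$ and $\eta=0$ for $t<0$. We claim that

$$(\eta u,\Lambda w)\ge-C.\tag{5.3}$$

Since $w$ is odd about $T$, for $t<T$ one has

$$\Lambda w(t)=\int_{-\infty}^Tk_0(t,t')\big(w(t)-w(t')\big)dt'+2w(t)\int_{-\infty}^Tk(2T-t-t')\,dt'.$$

The kernel $k_0(t,t')=k(t-t')-k(2T-t-t')$ is symmetric and satisfies $0\le k_0(t,t')\le k(t-t')$.

We use a convexity inequality of the type in [2]. Let

$$\Psi(a)=\max_{b\in\mathcal U}\big\{(a,b)_\Gamma-\tfrac12|b|^2\big\}.$$

The maximum is attained at $b=\Pi a$, and $0\in\mathcal U$. Hence

$$0\le\Psi(a)\le\tfrac12|a|^2,\qquad(\Pi a,a-a')_\Gamma\ge\Psi(a)-\Psi(a'),\qquad(\Pi a,a)_\Gamma\ge0.$$

With integration over $t,t'<T$, it follows that

$$(\eta u,\Lambda w)\ge\iint k_0\,\eta(t)\big(\Psi(w(t))-\Psi(w(t'))\big)=\iint k_0\,\big(\eta(t)-\eta(t')\big)\Psi(w(t)).$$

The equality holds because both integrands are absolutely integrable and their difference is antisymmetric. Now

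$$\int_{-\infty}^Tk(t-t')|\eta(t)-\eta(t')|\,dt'\le C(1+|t|)^{-1-2s},$$

and $\int_I|w|^2dt\le C$ on every interval $I$ of length $1$. This proves (5.3).

*Step 2: near the initial time.* For $h>0$ and $0<t<T$ we have $u(t-h)\in\mathcal U$. The projection inequality gives

$$\big(u(t)-u(t-h),\,w(t)-u(t)\big)_\Gamma\ge0.$$

For $t<0$ the left-hand side vanishes. Since $\zeta u-\tau_h(\zeta u)=\zeta(u-\tau_hu)+(\zeta-\tau_h\zeta)\tau_hu$, we obtain

$$\big(\zeta u-\tau_h(\zeta u),\,\zeta w-\zeta u\big)\ge-C\min(h,1).$$

Integration against $k$ and (3.1) give

$$\mathcal D(\zeta u,\zeta w)\ge\cos\theta\,[\zeta u]^2-C.$$

Using (3.1) with $a=1$, we conclude that

$$-\mathcal E(\zeta u,\zeta w)\le|1-e^{i\theta}|\,[\zeta u][\zeta w]-\cos\theta\,[\zeta u]^2+C\le\frac{1-\cos\theta}{2\cos\theta}\,[\zeta w]^2+C.\tag{5.4}$$

*Step 3: absorption.* By (3.3), $(\zeta^2u,\Lambda w)\ge\mathcal E(\zeta u,\zeta w)-C$. Combining this with (5.2), (5.3), (5.4) and (3.4) yields

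$$\|\psi\|_s^2\le\beta\,\frac{1-\cos\theta}{\cos\theta}\,(1+c_\Omega\delta)\,\|\psi\|_s^2+C\|\psi\|_s+C.$$

The condition $s<s_*(\beta)$ means precisely that $\beta(1-\cos\theta)<\cos\theta$. Taking $\delta$ small, we get $\|\psi\|_s\le C$. By (3.5), $w$ is bounded in $H^s(0,T;L^2(\Gamma))$. So is $u=\Pi w$, because $\Pi$ is nonexpansive and $\Pi0=0$. △

With constraints at all times, a delay localized in time need not be feasible. We therefore delay the whole control.

**Proof of Theorem 2.4.** *Step 1: delayed controls.* Let $0<h<T$, and let $u^h$ be the restriction of $\tau_hu$ to $]0,T[$. Then $u^h\in U_{ad}$. Its state equals $y^0(t)$ for $t<h$, and equals

$$y(t-h)+y^0(t)-y^0(t-h)\quad\text{for }t\ge h,$$

where $y$ is the state of $u$. By (H1), $y^0$ is Lipschitz with values in $L^2(\Omega)$. A shift of the time variable and (H4) give $G(u^h)\le G(u)+Ch$.

In case (H5)(a), the control $u'=u^h$ is feasible. In case (H5)(b), the state of $u^h$ is within distance $C_0h$ of $K(t)$ for every $t$. Then

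$$u'=(1-\lambda)u^h+\lambda u_0,\qquad\lambda=\frac{C_0h}{r+C_0h},$$

is feasible by convexity, since $(1-\lambda)C_0h=\lambda r$.

In both cases $\|u'-u^h\|\le Ch$. As $G$ is Lipschitz on bounded sets, (5.1) yields

$$\int_0^T(u-\tau_hu,\,u-w)_\Gamma\,dt\le C\min(h,1).\tag{5.5}$$

For $h\ge T$ this follows directly from the $L^2$ bounds.

*Step 2: the fractional inequality.* Let $\delta>0$. Choose $\zeta\in C_c^\infty(]-\delta,2T+\delta[)$, even about $T$, with $0\le\zeta\le1$ and $\zeta=1$ on $[0,2T]$. Put

$$w^-=\mathbf 1_{t<T}\,\zeta w,\qquad w^+=\mathbf 1_{t>T}\,\zeta w.$$

These functions are Lipschitz because $w(T)=0$, and $[w^+]=[w^-]$. Inequality (5.5) becomes

$$\tfrac12\|u-\tau_hu\|^2=(u-\tau_hu,u)\le(u-\tau_hu,w^-)+C\min(h,1).$$

For fixed $\varepsilon$ we have $(u-\tau_hu,w^-)=(u,w^--\tau_{-h}w^-)=O(h)$, so $[u]<\infty$. Integration against $k$ gives

$$\cos\theta\,[u]^2\le\mathcal D(u,w^-)+C.\tag{5.6}$$

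*Step 3: absorption.* By (3.3), $(u,\Lambda w)\ge\mathcal E(u,w^-)+\mathcal E(u,w^+)-C$. Estimate the first term by (5.6) and (3.1) with $a=\cos\theta$, and the second by (3.2). This gives

$$-(u,\Lambda w)\le2\sin\theta\,[u][w^-]-\cos^2\theta\,[u]^2+C\le\tan^2\theta\,[w^-]^2+C.$$

Since $\zeta w$ is odd about $T$,

$$\mathcal E(w^-,w^+)=\int_0^\infty\!\!\int_0^\infty k(t+t')\big(w^-(T-t),w^-(T-t')\big)_\Gamma\,dtdt'.$$

This is nonnegative, because $k(t+t')$ is a positive multiple of $\int_0^\infty\xi^{2s}e^{-\xi t}e^{-\xi t'}d\xi$. Hence $2[w^-]^2\le[\zeta w]^2$. Now (3.4) and (5.2) imply

$$\|\psi\|_s^2\le\beta\big(1+c_\Omega(T+\delta)\big)\tan^2\theta\,\|\psi\|_s^2+C\|\psi\|_s+C.$$

For small $\delta$ the first coefficient on the right is less than $1$, so $\|\psi\|_s$ and $[w^-]$ are bounded. Since $|\mathcal D(u,w^-)|\le[u][w^-]$, inequality (5.6) gives $[u]\le C$, which completes the proof. △

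## References

[1] E. Burman, A. Feizmohammadi, A. Münch, L. Oksanen, Spacetime finite element methods for control problems subject to the wave equation, arXiv:2109.07890.

[2] A. Córdoba, D. Córdoba, A pointwise estimate for fractionary derivatives with applications to partial differential equations, Proc. Natl. Acad. Sci. USA, 100 (2003), 15316–15317.

[3] R. Côte, C. E. Kenig, W. Schlag, Energy partition for the linear radial wave equation, Math. Ann., 358 (2014), 573–607.

[4] B. Dehman, G. Lebeau, Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time, SIAM J. Control Optim., 48 (2009), 521–550.

[5] S. Ervedoza, E. Zuazua, A systematic method for building smooth controls for smooth data, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), 1375–1401.

[6] K. D. Graham, D. L. Russell, Boundary value control of the wave equation in a spherical region, SIAM J. Control, 13 (1975), 174–196.

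[7] G. H. Hardy, J. E. Littlewood, G. Pólya, Inequalities, 2nd ed., Cambridge University Press, Cambridge, 1952.

[8] I. Lasiecka, J. L. Lions, R. Triggiani, Nonhomogeneous boundary value problems for second order hyperbolic operators, J. Math. Pures Appl., 65 (1986), 149–192.

[9] I. Lasiecka, R. Triggiani, Riccati equations for hyperbolic partial differential equations with $L_2(0,T;L_2(\Gamma))$-Dirichlet boundary terms, SIAM J. Control Optim., 24 (1986), 884–925.

[10] J. L. Lions, Exact controllability, stabilization and perturbations for distributed systems, SIAM Rev., 30 (1988), 1–68.

[11] N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa, 17 (1963), 189–206.

[12] B. S. Mordukhovich, J. P. Raymond, Dirichlet boundary control of hyperbolic equations in the presence of state constraints, Wayne State University Research Report, 2003 Series, No. 10; Appl. Math. Optim., 49 (2004), 145–157.

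[13] G. Savaré, Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal., 152 (1998), 176–201.

[14] G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, Cambridge, 1944.
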